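# A short proof of asymptotic normality for extreme quantile estimators in a heavy-tailed location-dispersion regression model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ahmad, Deme, Diop, Girard and Usseglio-Carleve (2020) proved that a residual-based estimator of extreme conditional quantiles is asymptotically Gaussian in a location-dispersion model with a fixed design and heavy-tailed noise. We give a short, self-contained proof of their theorem. First, Hoeffding's inequality shows that a certain random affine map is close to the identity. Second, this map is used twice, in a deterministic argument, to compare the estimator with its counterpart computed on the unobserved noise. No variance expansion or central limit theorem for the kernel estimators is needed. As in the original theorem, we assume a regular design, twice continuously differentiable model functions, a positive noise density at the three quantiles used for standardization, a second-order tail condition with negative parameter, and rate conditions on the tuning sequences. The bandwidth condition is weakened, and the kernel need not be Lipschitz.

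**MSC2020 subject classifications:** Primary 62G32; secondary 62G30, 62E20.

**Keywords and phrases:** Extreme conditional quantile, tail-index, residuals, order statistics, Hoeffding's inequality.

## 1. Introduction

Risk assessment in insurance, finance and hydrology calls for quantiles lying at or beyond the edge of the data, see [7]. When the response $Y$ is observed together with a covariate $x\in\mathbb R^d$, such quantiles can be estimated by local smoothing [4], but few extreme observations fall in any given neighborhood. Models in which all observations share one tail shape, such as those of [1, 5, 14], allow the extremes to be pooled.

We are concerned with the heavy-tailed model $Y=a(x)+b(x)Z$ studied by Ahmad, Deme, Diop, Girard and Usseglio-Carleve [2]. They estimate $a$ and $b$ by kernel quantiles and then apply the estimators of Hill [8] and Weissman [15] to the residuals. Their main result [2, Theorem 4.4] states that, under smoothness, second-order and rate conditions recalled in Section 4, the resulting extreme quantile estimator has the same Gaussian limit as if $a$ and $b$ were known. Its proof, the only one we know of, rests on ten earlier statements of that paper. They include a variance expansion, a multivariate central limit theorem and its transfer to quantiles, and a uniform bound obtained from Bernstein's inequality. The proof also imports a lemma on residual order statistics and a theorem on the volume of erosions.

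The proof given here has two steps. The first is a deviation bound for a kernel quantile at one point (Proposition A.1). It uses only the mean of the kernel estimator and the size of its largest weight, and it serves equally for the design points and for the target point. The second step is deterministic (Proposition A.2). The single affine map

$$T_x(z)=\frac{\hat a_n(x)+\hat b_n(x)z-a(x)}{b(x)}$$

sends each residual to the corresponding noise variable, and also sends the Weissman estimator to the standardized final estimator. One bound on $T_x(z)-z$ therefore controls both the computation of the residuals and the plug-in step. This gives a finite-sample comparison with the estimators computed on the noise (Theorem 4.1). The limit theorem follows under weaker bandwidth and kernel assumptions than in [2] (Theorem 4.2 and Corollary 4.1).

The simplification lies in this arrangement, and the individual tools are known. The plan of comparing residuals with the noise through a uniform bound is that of [2]; see also [1] for the tail-index and [14] for an additive model. Girard, Stupfler and Usseglio-Carleve [6] showed that errors bounded by a small multiple of $1+|Z_i|$ have little effect on the logarithms of the top order statistics. Proposition A.2 contains an explicit form of their lemma, proved in a few lines. The monotonicity of order statistics is used for the same purpose by Pere et al. [11], whose theorem requires a bound on the largest absolute error rather than on relative errors. Bounding a sample quantile by Hoeffding's inequality is classical [13, Section 2.3.2], and our bias computation is the usual one, as in [2, Lemma A.1].

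Section 2 recalls the model and Section 3 the estimators. The results are stated in Section 4, and all proofs are given in the Appendix.

## 2. The location-dispersion regression model

Let $\Pi\subset\mathbb R^d$ be compact, with $\lambda(\Pi)>0$ and $\lambda(\partial\Pi)=0$, where $\lambda$ is the Lebesgue measure. We observe

$$Y_i=a(x_i)+b(x_i)Z_i,\qquad i=1,\dots,n, \tag{2.1}$$

at nonrandom points $x_i\in\Pi$, where $b>0$ and the $Z_i$ are independent copies of a random variable $Z$. The survival function $\bar F_Z$ is regularly varying with index $-1/\gamma$, for some $\gamma>0$. Write $q_Z(\alpha)=\inf\{z:\bar F_Z(z)\le\alpha\}$ and $U_Z(t)=q_Z(1/t)$. The conditional survival and quantile functions of the response are

$$\bar F_Y(y\mid x)=\bar F_Z\left(\frac{y-a(x)}{b(x)}\right),\qquad q_Y(\alpha\mid x)=a(x)+b(x)q_Z(\alpha).$$

To identify $a$ and $b$, fix $\mu_1,\mu_2,\mu_3\in(0,1)$ with $\mu_3<\mu_1$, and require $q_Z(\mu_2)=0$ and $q_Z(\mu_3)-q_Z(\mu_1)=1$. Then

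$$a(x)=q_Y(\mu_2\mid x),\qquad b(x)=q_Y(\mu_3\mid x)-q_Y(\mu_1\mid x). \tag{2.2}$$

## 3. Inference

The estimators are those of [2]. Let $\Pi_1,\dots,\Pi_n$ be a measurable partition of $\Pi$ with $x_i\in\Pi_i$. Balls $B(x,r)$ refer to a fixed norm $\|\cdot\|$ on $\mathbb R^d$.

### 3.1. Regression and dispersion functions

Given a kernel $K$ and a bandwidth $h=h_n\to0$, put $K_h=h^{-d}K(\cdot/h)$ and

$$w_i(x)=\int_{\Pi_i}K_h(x-t)\,dt,\qquad \hat{\bar F}_{n,Y}(y\mid x)=\sum_{i=1}^n w_i(x)\mathbb 1_{\{Y_i>y\}}.$$

Let $\hat q_{n,Y}(\mu\mid x)=\inf\{y:\hat{\bar F}_{n,Y}(y\mid x)\le\mu\}$. The estimators $\hat a_n$ and $\hat b_n$ are obtained by substituting $\hat q_{n,Y}$ for $q_Y$ in (2.2).

### 3.2. Tail-index

Only points away from the boundary are retained. Set

$$\tilde\Pi^{(n)}=\{x:B(x,h)\subset\Pi\},\qquad I_n=\{i:x_i\in\tilde\Pi^{(n)}\},\qquad m_n=\operatorname{card}(I_n).$$

The residuals $\hat Z_i=(Y_i-\hat a_n(x_i))/\hat b_n(x_i)$, $i\in I_n$, have order statistics $\hat Z_{1,m_n}\le\dots\le\hat Z_{m_n,m_n}$. For an integer $1\le k_n<m_n$, the Hill estimator is

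$$\hat\gamma_n=\frac1{k_n}\sum_{i=0}^{k_n-1}\log\frac{\hat Z_{m_n-i,m_n}}{\hat Z_{m_n-k_n,m_n}}. \tag{3.1}$$

### 3.3. Extreme conditional quantiles

With $L_n(\alpha)=\log(k_n/(m_n\alpha))$, the Weissman estimator and the plug-in estimator are

$$\hat q_{n,Z}(\alpha)=\hat Z_{m_n-k_n,m_n}\,e^{\hat\gamma_nL_n(\alpha)},\qquad \tilde q_{n,Y}(\alpha\mid x)=\hat a_n(x)+\hat b_n(x)\hat q_{n,Z}(\alpha). \tag{3.2}$$

We write $\gamma_n^\circ$ and $q^\circ_{n,Z}(\alpha)$ for the Hill and Weissman statistics computed from the order statistics $Z_{j,m_n}$ of the unobserved $Z_i$, $i\in I_n$. Any statistic that is undefined, because of a zero denominator or the logarithm of a nonpositive number, is given an arbitrary value.

## 4. Main results

The first assumption describes the fixed design, as in [2, 10].

**(A.1)** The model of Section 2 holds, with

$$\max_i|\lambda(\Pi_i)-\lambda(\Pi)/n|=o(1/n)\quad\text{and}\quad\max_i\operatorname{diam}(\Pi_i)=O(n^{-1/d}).$$

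The next two concern smoothness and the kernel. As usual, a function is $C^2$ on $\Pi$ if it is the restriction of a $C^2$ function on an open neighborhood of $\Pi$.

**(A.2)** The functions $a$ and $b$ are $C^2$ on $\Pi$, and $\inf_\Pi b>0$. The function $\bar F_Z$ is $C^2$ on $\mathbb R$, and the density $f_Z=-\bar F_Z'$ is positive at $q_Z(\mu_j)$, $j=1,2,3$.

**(A.3)** $K$ is a bounded, even density vanishing outside $B(0,1)$.

The last one is the standard second-order condition.

**(A.4)** There exist $\rho<0$ and a function $A$ of constant sign, tending to $0$ at infinity, such that for all $s>0$,

$$\lim_{t\to\infty}\frac1{A(t)}\left(\frac{U_Z(ts)}{U_Z(t)}-s^\gamma\right)=s^\gamma\,\frac{s^\rho-1}{\rho}.$$

These are the model assumptions of [2, Theorem 4.4], with the Lipschitz condition on $K$ removed. Our first result holds for every sample size and does not require **(A.4)**.

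**Theorem 4.1.** *Assume* **(A.1)**–**(A.3)**. *There are constants $c,C>0$, independent of $n$, with the following property. Let $D$ be a nonrandom finite set with $\{x_i:i\in I_n\}\subset D\subset\tilde\Pi^{(n)}$, and let $C(h^2+n^{-1/d})\le\varepsilon\le c$. With probability at least*

$$1-6\operatorname{card}(D)\exp(-c\,nh^d\varepsilon^2),$$

*for all $k_n<m_n$ such that $Z_{m_n-k_n,m_n}\ge2$, all $\alpha\in(0,k_n/m_n]$ and all $x\in D$, the quantities below are well defined and satisfy*

$$|\hat\gamma_n-\gamma_n^\circ|\le12\varepsilon, \tag{4.1}$$

$$\left|\log\hat q_{n,Z}(\alpha)-\log q^\circ_{n,Z}(\alpha)\right|\le12\varepsilon\,(1+L_n(\alpha)), \tag{4.2}$$

$$\left|\log\frac{\tilde q_{n,Y}(\alpha\mid x)-a(x)}{b(x)}-\log q^\circ_{n,Z}(\alpha)\right|\le12\varepsilon\,(1+L_n(\alpha)). \tag{4.3}$$

The estimation of $a$ and $b$ is thus negligible whenever $\varepsilon$ can be taken of smaller order than $k_n^{-1/2}$. This leads to the main result.

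**Theorem 4.2.** *Assume* **(A.1)**–**(A.4)**. *Let $k_n\to\infty$ and $k_n/n\to0$, with $\sqrt{k_n}A(n/k_n)\to\beta\in\mathbb R$ and*

$$k_n\left(\frac{\log n}{nh^d}+h^4+n^{-2/d}\right)\to0. \tag{4.4}$$

*Let $G$ have the $\mathcal N(\beta/(1-\rho),\gamma^2)$ distribution.*

*(i) We have $\sqrt{k_n}(\hat\gamma_n-\gamma)\xrightarrow{d}G$.*

*(ii) If $\alpha_n\in(0,1)$ and $n\alpha_n/k_n\to0$, then, with $v_n=\sqrt{k_n}/\log(k_n/(n\alpha_n))$,*

$$v_n\left(\log\hat q_{n,Z}(\alpha_n)-\log q_Z(\alpha_n)\right)\xrightarrow{d}G.$$

*(iii) Suppose in addition that $\log(n\alpha_n)/\sqrt{k_n}\to0$, and put*

$$\Delta_n(x)=v_n\,\frac{\tilde q_{n,Y}(\alpha_n\mid x)-q_Y(\alpha_n\mid x)}{b(x)\,q_Z(\alpha_n)}.$$

*Then, for every nonrandom sequence $t_n\in\tilde\Pi^{(n)}$,*

$$\Delta_n(t_n)\xrightarrow{d}G\qquad\text{and}\qquad\max_{i\in I_n}|\Delta_n(x_i)|\xrightarrow{d}|G|.$$

The bandwidth conditions of [2] are expressed through $\kappa(d)=4$ for $d\le4$ and $\kappa(d)=2d/(d-2)$ for $d\ge4$. They imply (4.4).

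**Corollary 4.1.** *Theorem 4.2 remains true if (4.4) is replaced by*

$$\frac{nh^d}{k_n\log n}\to\infty\qquad\text{and}\qquad\frac{nh^{d+\kappa(d)}}{\log n}\to0.$$

Since [2, Theorem 4.4] assumes the stronger condition $nh^{d+\kappa(d)}\to0$, it is contained in full in Corollary 4.1. The relaxation has some use. For $d=2$, the bandwidth $h\asymp n^{-1/6}$ used in the simulations of [2] violates $nh^{d+\kappa(d)}\to0$, but satisfies (4.4) whenever $k_n=o(n^{2/3}/\log n)$.

Corollary 4.1 also gives the conclusions of [2, Theorems 4.3 and 4.5], and replaces the $O_{\mathbb P}(1)$ bound of the latter by a limit law. Those two statements do not list the condition $f_Z(q_Z(\mu_j))>0$, and we prove them only under it. Their original proofs need it too, since the constant in the proof of [2, Proposition A.3] is proportional to $1/f_Z(q_Z(\mu_j))$. The central limit theorem for $(\hat a_n,\hat b_n)$ in [2, Theorem 4.1] is neither used nor reproved here.

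## Appendix A: Proofs

Paragraph A.1 contains two auxiliary lemmas, Paragraph A.2 the two steps of the argument, and Paragraph A.3 the proofs of the results of Section 4. We abbreviate $m=m_n$ and $k=k_n$. Besides the ordinary central limit theorem and law of large numbers, three standard facts are used.

**(F1)** *Hoeffding's inequality* [9, Theorem 2]. If $S$ is a sum of independent variables with values in $[0,w_i]$, and $u>0$, then each of the events $\{S-\mathbb ES\ge u\}$ and $\{S-\mathbb ES\le-u\}$ has probability at most $\exp(-2u^2/\sum_i w_i^2)$.

**(F2)** *Rényi's representation* [12]. Let $P_{1,m}\le\dots\le P_{m,m}$ be the order statistics of $m$ independent standard Pareto variables, with survival function $1/s$ for $s\ge1$. The ratios $P_{m-i,m}/P_{m-k,m}$, $0\le i<k$, are distributed as the ordered values of $k$ independent standard Pareto variables. Moreover, $1/P_{m-k,m}$ has the Beta$(k+1,m-k)$ distribution.

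**(F3)** *Uniformity in regular variation.* Under **(A.4)**, $|A|$ is regularly varying, so $A(t')/A(t)\to1$ when $t\to\infty$ and $t'/t\to1$ [3, Theorem 1.5.2]. Moreover, as $t\to\infty$, uniformly in $s\ge1$,

$$\log\frac{U_Z(ts)}{U_Z(t)}=\gamma\log s+A(t)\left(\frac{s^\rho-1}{\rho}+o(1)\right). \tag{A.1}$$

This follows from Drees' inequality [7, Theorem B.2.18], applied to $\pm\log(t^{-\gamma}U_Z(t))$. After $A$ is replaced by an equivalent function, that inequality bounds the $o(1)$ term by $\eta s^{\rho+\delta}$, for any $\eta,\delta>0$ and all large $t$. Take $\delta=-\rho$.

### A.1. Auxiliary lemmas

The first lemma shows that few design points are discarded.

**Lemma A.1.** *Under* **(A.1)**, *$m/n\to1$.*

*Proof.* If $i\notin I_n$, then $x_i$ is within distance $h$ of $\partial\Pi$. Hence $\Pi_i$ lies in the neighborhood of $\partial\Pi$ of radius $h+\max_j\operatorname{diam}(\Pi_j)$. This radius tends to $0$, so the measure of the neighborhood tends to $\lambda(\partial\Pi)=0$. The cells are disjoint and, for large $n$, each has measure at least $\lambda(\Pi)/(2n)$. Thus $n-m=o(n)$. □

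The second lemma is the textbook result for independent observations [7, Theorems 3.2.5 and 4.3.8], which [2] quotes. We include its classical proof so that no limit theorem of extreme-value theory is taken for granted.

**Lemma A.2.** *Assume* **(A.1)** *and* **(A.4)**. *Let $k\to\infty$, $k/n\to0$ and $\sqrt kA(n/k)\to\beta$. Then $Z_{m-k,m}\xrightarrow{\mathbb P}\infty$ and $\sqrt k(\gamma_n^\circ-\gamma)\xrightarrow{d}G$. If also $L:=L_n(\alpha_n)\to\infty$, then*

$$V_n:=\frac{\sqrt k}{L}\log\frac{q^\circ_{n,Z}(\alpha_n)}{q_Z(\alpha_n)}\xrightarrow{d}G.$$

*Proof.* Since $I_n$ is nonrandom, we may write $Z_{j,m}=U_Z(P_{j,m})$. Put $W=P_{m-k,m}$. By **(F2)**, $1/W$ has mean $(k+1)/(m+1)$ and variance at most $(k+1)/(m+1)^2$, so

$$m/(kW)=1+O_{\mathbb P}(k^{-1/2}).$$

With Lemma A.1 and **(F3)**, this gives $Z_{m-k,m}=U_Z(W)\xrightarrow{\mathbb P}\infty$ and $\sqrt kA(W)\xrightarrow{\mathbb P}\beta$.

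Apply (A.1) with $t=W$ and $s=P_{m-i,m}/W$, and average over $0\le i<k$. By **(F2)**, with independent standard Pareto variables $\xi_j$,

$$\sqrt k(\gamma_n^\circ-\gamma)\overset{d}{=}\frac{\gamma}{\sqrt k}\sum_{j=1}^k(\log\xi_j-1)+\sqrt kA(W)\left(\frac1k\sum_{j=1}^k\frac{\xi_j^\rho-1}{\rho}+o_{\mathbb P}(1)\right).$$

The right-hand side converges in distribution to $G$, because $\log\xi_j$ is standard exponential and $\mathbb E(\xi_j^\rho-1)/\rho=1/(1-\rho)$.

Next take $t=W$ and $s=1/(\alpha_nW)$. Then $\log s=L+O_{\mathbb P}(k^{-1/2})\xrightarrow{\mathbb P}\infty$, and (A.1) yields

$$\log q_Z(\alpha_n)=\log Z_{m-k,m}+\gamma L+O_{\mathbb P}(k^{-1/2}).$$

Since $\log q^\circ_{n,Z}(\alpha_n)=\log Z_{m-k,m}+\gamma_n^\circ L$, we obtain $V_n=\sqrt k(\gamma^\circ_n-\gamma)+O_{\mathbb P}(1/L)$. □

### A.2. Preliminary results

The following bound is the only probabilistic information needed about the kernel estimators.

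**Proposition A.1.** *Assume* **(A.1)**–**(A.3)**. *There are constants $c\in(0,1/6]$ and $C>0$ such that, for all $n$, all $x\in\tilde\Pi^{(n)}$, all $\mu\in\{\mu_1,\mu_2,\mu_3\}$ and all $\varepsilon$ with $C(h^2+n^{-1/d})\le\varepsilon\le c$,*

$$\mathbb P\left(|\hat q_{n,Y}(\mu\mid x)-q_Y(\mu\mid x)|>\varepsilon b(x)\right)\le2\exp(-c\,nh^d\varepsilon^2).$$

*Proof.* The constants below do not depend on $n$, $x$, $\mu$ or $\varepsilon$. The weights $w_i=w_i(x)$ are nonnegative, and they sum to $1$ because $B(x,h)\subset\Pi$. Each is at most $\|K\|_\infty\lambda(\Pi_i)/h^d\le C_1/(nh^d)$. Therefore

$$\sum_iw_i^2\le C_1/(nh^d). \tag{A.2}$$

Choose $c_1>0$ and $c_2\in(0,1)$ such that $f_Z\ge2c_1$ within distance $c_2$ of each $q_Z(\mu_j)$. For $\varepsilon\le c_2$, put

$$y_\pm=q_Y(\mu\mid x)\pm\varepsilon b(x),\qquad \psi_\pm(t)=\bar F_Y(y_\pm\mid t),\qquad S_\pm=\hat{\bar F}_{n,Y}(y_\pm\mid x).$$

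Since $\psi_\pm(x)=\bar F_Z(q_Z(\mu)\pm\varepsilon)$, we have

$$\psi_+(x)\le\mu-2c_1\varepsilon,\qquad\psi_-(x)\ge\mu+2c_1\varepsilon. \tag{A.3}$$

The points $y_\pm$ stay in a fixed compact interval. By **(A.2)**, the Lipschitz constants and second derivatives of $\psi_\pm$ on $\Pi$ are thus uniformly bounded. Replacing $x_i$ by $t$ in each cell, and then expanding to second order in the ball $B(x,h)$, gives

$$\begin{aligned}
\mathbb ES_\pm&=\sum_i\int_{\Pi_i}\psi_\pm(x_i)K_h(x-t)\,dt\\
&=\int\psi_\pm(x-hu)K(u)\,du+O(n^{-1/d})=\psi_\pm(x)+O(h^2+n^{-1/d}),
\end{aligned}$$

where the linear term vanishes because $K$ is even. If $C$ is large enough, the remainder is at most $c_1\varepsilon$ in absolute value. By (A.3),

$$\mathbb ES_+\le\mu-c_1\varepsilon,\qquad\mathbb ES_-\ge\mu+c_1\varepsilon.$$

Now $\hat q_{n,Y}(\mu\mid x)>y_+$ implies $S_+>\mu$, and $\hat q_{n,Y}(\mu\mid x)<y_-$ implies $S_-\le\mu$. By **(F1)** and (A.2), each of these events has probability at most $\exp(-2c_1^2nh^d\varepsilon^2/C_1)$. Take $c=\min(1/6,\,c_2,\,2c_1^2/C_1)$. □

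The next result involves no probability, so the dependence between the residuals plays no role.

**Proposition A.2.** *Let $0<\varepsilon\le1/6$. Suppose that, on a set $D\subset\Pi$ containing the points $x_i$, $i\in I_n$,*

$$|\hat a_n-a|\le\varepsilon b\qquad\text{and}\qquad|\hat b_n-b|\le2\varepsilon b. \tag{A.4}$$

*If $Z_{m-k,m}\ge2$ and $0<\alpha\le k/m$, then (4.1)–(4.3) hold for all $x\in D$.*

*Proof.* By (A.4), $\hat b_n>0$ on $D$, so the residuals are defined. The map $T_x(z)=(\hat a_n(x)+\hat b_n(x)z-a(x))/b(x)$ satisfies

$$T_{x_i}(\hat Z_i)=Z_i,\qquad T_x(\hat q_{n,Z}(\alpha))=\frac{\tilde q_{n,Y}(\alpha\mid x)-a(x)}{b(x)}. \tag{A.5}$$

Again by (A.4), for all $x\in D$,

$$\varphi_-\le T_x\le\varphi_+,\qquad\text{where }\varphi_\pm(z)=z\pm\varepsilon(1+2|z|).$$

Both $\varphi_-$ and $\varphi_+$ are increasing on $\mathbb R$, with slopes $1\pm2\varepsilon$. Furthermore,

$$z\ge1\ \text{ and }\ \varphi_-(z)\le u\le\varphi_+(z)\quad\Longrightarrow\quad u>0\ \text{ and }\ |\log u-\log z|\le6\varepsilon, \tag{A.6}$$

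because $|u/z-1|\le3\varepsilon\le1/2$.

The first identity in (A.5) gives $\varphi_-(\hat Z_i)\le Z_i\le\varphi_+(\hat Z_i)$ for all $i\in I_n$. Sorting preserves coordinatewise inequalities and commutes with increasing maps, so

$$\varphi_-(\hat Z_{j,m})\le Z_{j,m}\le\varphi_+(\hat Z_{j,m}),\qquad j=1,\dots,m.$$

As $Z_{m-k,m}\ge2>\varphi_+(1)$, it follows that $\hat Z_{m-k,m}>1$. Then (A.6) yields

$$|\log\hat Z_{j,m}-\log Z_{j,m}|\le6\varepsilon,\qquad m-k\le j\le m.$$

Substituting in (3.1) proves (4.1). Since $L_n(\alpha)\ge0$, substituting in (3.2) gives

$$|\log\hat q_{n,Z}(\alpha)-\log q^\circ_{n,Z}(\alpha)|\le6\varepsilon+12\varepsilon L_n(\alpha),$$

and hence (4.2). Finally, $\hat\gamma_n\ge0$, so $\hat q_{n,Z}(\alpha)\ge\hat Z_{m-k,m}>1$. By (A.6), applying $T_x$ to $\hat q_{n,Z}(\alpha)$ changes its logarithm by at most $6\varepsilon$. The second identity in (A.5) now gives (4.3). □

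### A.3. Proofs of main results

*Proof of Theorem 4.1.* Apply Proposition A.1 at each point of $D$ and each of the three levels $\mu_j$. By (2.2) and the union bound, (A.4) holds on $D$ with the stated probability. Conclude by Proposition A.2. □

*Proof of Theorem 4.2.* Let $D_n=\{x_i:i\in I_n\}\cup\{t_n\}$, omitting $t_n$ in parts (i) and (ii). Fix $M\ge C$ with $cM^2\ge2$, and put

$$\varepsilon_n=M\left(\sqrt{\frac{\log n}{nh^d}}+h^2+n^{-1/d}\right).$$

By (4.4), $\sqrt k\,\varepsilon_n\to0$. Theorem 4.1 thus applies for large $n$, with failure probability at most $6(n+1)/n^2$. By Lemma A.2, $Z_{m-k,m}\ge2$ with probability tending to $1$. Part (i) follows from (4.1) and Lemma A.2.

Suppose now that $n\alpha_n/k\to0$. By Lemma A.1,

$$L:=L_n(\alpha_n)=\log(k/(n\alpha_n))+o(1)\to\infty.$$

In particular $\alpha_n\le k/m$ for large $n$, and $v_n\sim\sqrt k/L$. Multiplied by $\sqrt k/L$, the right-hand sides of (4.2) and (4.3) tend to $0$. Part (ii) follows from (4.2) and Lemma A.2.

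For part (iii), put

$$R_n(x)=\frac{\tilde q_{n,Y}(\alpha_n\mid x)-a(x)}{b(x)\,q_Z(\alpha_n)},$$

so that $\Delta_n(x)=v_n(R_n(x)-1)$. By (4.3),

$$\max_{x\in D_n}\left|\frac{\sqrt k}{L}\log R_n(x)-V_n\right|\xrightarrow{\mathbb P}0.$$

The additional assumption, together with $(\log k)/\sqrt k\to0$, gives $L/\sqrt k\to0$. Since $V_n=O_{\mathbb P}(1)$, we get $\log R_n(x)\xrightarrow{\mathbb P}0$ uniformly on $D_n$. Hence $R_n(x)-1=(1+o_{\mathbb P}(1))\log R_n(x)$ uniformly on $D_n$, and

$$\max_{x\in D_n}|\Delta_n(x)-V_n|\xrightarrow{\mathbb P}0.$$

Both claims follow, because $V_n\xrightarrow{d}G$. □

*Proof of Corollary 4.1.* Write $\kappa=\kappa(d)$, so that $2/\kappa=\max(1/2,\,1-2/d)$. The first term of (4.4) tends to $0$ by assumption. Next,

$$kh^\kappa=\frac{k\log n}{nh^d}\cdot\frac{nh^{d+\kappa}}{\log n}\to0,$$

and since $\kappa\le4$, this gives $kh^4\to0$. Finally, $k\le nh^d$ for large $n$, whence

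$$kn^{-2/d}\le h^2k^{1-2/d}\le(kh^\kappa)^{2/\kappa}\to0.$$

Thus (4.4) holds. □

## References

[1] Ahmad, A. A., Deme, E. H., Diop, A. and Girard, S. (2019). Estimation of the tail-index in a conditional location-scale family of heavy-tailed distributions. *Dependence Modeling*, 7, 394–417.

[2] Ahmad, A. A., Deme, E. H., Diop, A., Girard, S. and Usseglio-Carleve, A. (2020). Estimation of extreme quantiles from heavy-tailed distributions in a location-dispersion regression model. *Electronic Journal of Statistics*, 14, 4421–4456.

[3] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

[4] Daouia, A., Gardes, L. and Girard, S. (2013). On kernel smoothing for extremal quantile regression. *Bernoulli*, 19, 2557–2589.

[5] Einmahl, J. H. J., de Haan, L. and Zhou, C. (2016). Statistics of heteroscedastic extremes. *Journal of the Royal Statistical Society: Series B*, 78, 31–51.

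[6] Girard, S., Stupfler, G. and Usseglio-Carleve, A. (2021). Extreme conditional expectile estimation in heavy-tailed heteroscedastic regression models. *The Annals of Statistics*, 49(6), 3358–3382, and supplementary material.

[7] de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer, New York.

[8] Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *The Annals of Statistics*, 3, 1163–1174.

[9] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

[10] Müller, H. G. and Prewitt, K. (1993). Multiparameter bandwidth processes and adaptive surface smoothing. *Journal of Multivariate Analysis*, 47, 1–21.

[11] Pere, J., Avelin, B., Garino, V., Ilmonen, P. and Viitasaari, L. (2024). On the impact of approximation errors on extreme quantile estimation with applications to functional data analysis. arXiv:2307.03581.

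[12] Rényi, A. (1953). On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 4, 191–231.

[13] Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley, New York.

[14] Velthoen, J., Cai, J.-J., Jongbloed, G. and Schmeits, M. (2019). Improving precipitation forecasts using extreme quantile regression. *Extremes*, 22, 599–622.

[15] Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *Journal of the American Statistical Association*, 73, 812–815.
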